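\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Counting Proof of the Upper Bound for Robust Federated Personalised Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In personalised federated learning, clients pool heterogeneous data, and some of that data may be corrupted. Managoli, Prabhakaran and Diggavi studied this situation for mean estimation in a separated Gaussian mixture. Their main theorem bounds the asymptotic min-max error by roughly the ratio of corrupted to uncorrupted clients. We give a short proof of this theorem. Each client clips its own sample at an order statistic of the nearby reports. One integration by parts bounds the total squared error by a count of reports, and the theorem follows by adding up these counts. The leading constant is exactly one, and the same argument gives a finite-sample bound.
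\end{abstract}

\section{Introduction}

Federated learning \cite{mcmahan} lets clients with little data of their own learn from one another. When the clients have different distributions, each needs a personalised estimate. When some of them are malicious, the pooled data cannot be trusted. A client must then weigh a small amount of reliable data against a large amount of unreliable data.

Managoli, Prabhakaran and Diggavi \cite{MPD} isolated this question in a model with $k$ well-separated Gaussian components, about $m$ uncorrupted clients per component, and about $cm$ corrupted clients. Every uncorrupted client holds one sample and wants the mean of its component. Alone, it achieves a mean squared error (MSE) of $1$. The main result of \cite{MPD}, Theorem~2 there, says that collaboration brings the average MSE down to about $c/k$ as $m\to\infty$.

The difficulty is that the adversary may divide its reports among the components in any way, and may overwhelm some of them. The proof in \cite{MPD} splits the data, filters and clusters it, bounds the bias of a truncated median, and estimates the corruption in each cluster. This produces a nonlinear bound on the error of one component. Its second derivative is then studied in order to find the worst division of the adversary's budget.

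The theorem concerns the min-max error, so we are free to choose the estimator. We choose one for which the error bound is linear in the number of reports from the start. The division of the budget then plays no role, and none of the steps above is needed.

\noindent\textbf{Contributions:} (see Sections \ref{sec:results} and \ref{sec:algo}).
\begin{itemize}
\item We give a clipping rule in which a client returns either its own sample or one order statistic of the reports near it (Algorithm~\ref{alg:clip}).
\item We prove the upper bound of \cite{MPD} under the same hypotheses, with explicit constants (Theorem~\ref{thm:main}). We do this by bounding the total squared error on each side of a mean by the surplus of reports on that side. The only result quoted without proof is the Dvoretzky--Kiefer--Wolfowitz inequality.
\item The same proof covers every separation and every number of clients (Theorem~\ref{thm:finite}), even if the adversary sees the uncorrupted samples. The finite regime was left open in \cite{MPD}.
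\end{itemize}

\noindent\emph{Related work:} The closest work is \cite{MPD}, and we know of no other proof of its upper bound. We keep three of its ideas: using separation to charge each report to at most one component, measuring corruption by a surplus of reports, and treating separately the clients whose samples fall far from their means. The contamination model goes back to Huber \cite{huber}. Charikar et al.\ \cite{CSV} studied learning from a few verified samples and many untrusted ones. Dmitriev et al.\ \cite{dmitriev} treat separated mixtures in which outliers outnumber a component, but they seek a short list of candidate means rather than an estimate for each client. Our tools are classical. Discarding a fixed number of extreme values is standard in approximate Byzantine agreement \cite{dolev}, and bracketing a median by order statistics under contamination appears in \cite{YZ}. Inequality \eqref{eq:stein} below is a one-sided, one-dimensional form of the fact that the risk of a convex projection is at most its expected divergence; see Meyer and Woodroofe \cite{MW}, who build on Stein's identity \cite{stein}. What we add is a local rule for which this quantity is paid for by the surplus of reports.

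\section{Problem Statement}

We use the model of \cite{MPD}. The unknown means $\mu_1,\dots,\mu_k\in\mathbb{R}$ are pairwise at least $D$ apart. There are $n=(k+c)m$ clients, corrupted independently with probability $c/(k+c)$. Write $U$ for the set of those that remain uncorrupted. Each $j\in U$ independently draws a uniform label $i(j)\in[k]$ and an independent $Z_j\sim\mathcal{N}(0,1)$. It observes only $X_j=\mu_{i(j)}+Z_j$, which it reports to a server. For $j\notin U$, the report $X_j$ is chosen by an adversary $\mathcal{A}$ who knows the means.

The server, which does not know $U$, broadcasts a function $\mathcal{S}$ of the reports. Communication is unrestricted. Client $j\in U$ then outputs $\hat\mu_j=\mathcal{C}(X_j,\mathcal{S}(X_1,\dots,X_n))$. The min-max error is
\[
K(m):=\inf_{\mathcal{S},\mathcal{C}}\ \sup_{\mathcal{A},\{\mu_i\}}
\mathbb{E}\Bigg[\frac{1}{|U|}\sum_{j\in U}(\hat\mu_j-\mu_{i(j)})^2\Bigg],
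\]
where an empty average is $0$. We put $K_\infty:=\limsup_{m\to\infty}K(m)$, so we need not assume that the limit exists. The standard normal law, density and distribution function are denoted by $\gamma$, $\varphi$ and $\Phi$. Reports are always counted with multiplicity.

\section{Results}
\label{sec:results}

We first state the theorem to be proved, \cite[Theorem~2]{MPD}, with the constants that our argument supplies.

\begin{theorem}[Asymptotic Upper Bound]
\label{thm:main}
Let $\Delta>1.5$ and $D\ge 9\Delta$. For every threshold $\varepsilon_{cr}>0$,
\[
K_\infty\le
\begin{cases}
C_0\,\frac{c}{k}+C_1, & \frac{c}{k}>\varepsilon_{cr},\\[3pt]
C_2\left(\frac{c}{k}\right)^{2/9}+2\Phi\left(-\frac{3\Delta}{2}\right)C_3\Delta^2, & \frac{c}{k}\le\varepsilon_{cr},
\end{cases}
\]
with $C_0=1$, $C_1=\frac{81\Delta}{4}\varphi\left(\frac{9\Delta}{4}\right)$, $C_2=\varepsilon_{cr}^{7/9}$ and $C_3=3$.
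\end{theorem}

The statement in \cite{MPD} asks for $C_0$ near $1$ and tending to $1$, and for $\varepsilon_{cr},C_1,C_2$ small and tending to $0$, as $\Delta\to\infty$. Our $C_1$ is below $0.041$ throughout the range and decreases to $0$. It is about $6.5\cdot10^{-4}$ at $\Delta=2$ and $3.1\cdot10^{-9}$ at $\Delta=3$. Any small threshold that tends to $0$ may be used, such as $e^{-3\Delta^2}$ or the threshold of \cite{MPD}, and $C_2$ is then small and tends to $0$ as well. The appendix of \cite{MPD} takes $C_3=3.25$.

Both cases of Theorem~\ref{thm:main} come from a single inequality.

\begin{theorem}[Finite-Sample Upper Bound]
\label{thm:finite}
Let $0<L\le D/4$ and $0<\delta<\frac12-\Phi(-L)$, and put
$\tau(L):=8L\varphi(L)+10\Phi(-L)$. For every $m$,
\[
K(m)\le \frac{c}{k}+\tau(L)+(6L^2+4)\delta+8kL^2e^{-\frac{m\delta^2}{2(k+c)}}.
\]
In particular, $K_\infty\le c/k+\tau(L)$.
\end{theorem}

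For fixed $k,c,L$ and large $m$, taking $\delta^2=(k+c)(\log m)/m$ makes the last two terms $O(\sqrt{(\log m)/m})$. Section~\ref{sec:algo} gives the algorithm and the two lemmas behind the bound. The proofs are in the Appendix.

\section{Algorithm and Asymptotic Analysis}
\label{sec:algo}

The server broadcasts the list of reports. Fix $L$ and $\delta$ as in Theorem~\ref{thm:finite}, and let
\[
h:=\left\lceil\left(\tfrac12-\Phi(-L)-\delta\right)m\right\rceil\ge 1 .
\]
For large $L$ and small $\delta$, this is about half the size of a component. Call an interval \emph{full} if it contains at least $h$ reports.

A client inspects the intervals of length $L$ on the two sides of its sample. An interval that is not full is unlikely to contain a mean. So if exactly one side is full, the client moves in that direction, stopping at the $h$-th report from the opposite end of its window. We write $T(x)$ for the output on sample $x$.

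\begin{algorithm}[h]
\caption{Client's algorithm, $\mathcal{C}$}\label{alg:clip}
\begin{algorithmic}[1]
\Function{Local Clip}{reports, own sample $x$}
\State $W\gets$ the reports in $(x-L,x+L)$
\If{$(x-L,x]$ is full and $[x,x+L)$ is not}
\State\Return the $h$-th largest element of $W$
\ElsIf{$[x,x+L)$ is full and $(x-L,x]$ is not}
\State\Return the $h$-th smallest element of $W$
\Else
\State\Return $x$
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

The rule commutes with translations and reflections of the line. Whatever the reports are,
\begin{equation}\label{eq:move}
|T(x)-x|\le L .
\end{equation}

For the analysis, let $H_i(I)$ be $1/m$ times the number of $j\in U$ with $i(j)=i$ and $Z_j\in I$. Let $E$ be the event that
\[
|H_i(I)-\gamma(I)|\le\delta\quad\text{for all $i\in[k]$ and all intervals $I$.}
\]
This event involves neither the means nor the adversary's reports, and its probability tends to $1$. An interval of length $L$ whose closure contains $0$ has Gaussian measure at least $\gamma((0,L))=\frac12-\Phi(-L)$, because $\varphi$ is even and decreases on $[0,\infty)$. Hence, on $E$,
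\begin{equation}\label{eq:full}
\begin{gathered}
\text{every interval of length $L$ whose closure}\\
\text{contains a component mean is full.}
\end{gathered}
\end{equation}

We now look at the right side of one component $i$. Assume that $E$ holds, and translate so that $\mu_i=0$. Let $N$ be the number of reports in $(0,2L)$, and let $v$ be the $h$-th largest of them. It exists because $(0,L)$ is full. The first lemma says that the algorithm does at least as well as clipping at $v$.

\begin{lemma}\label{lm:clip}
If $0\le z<L$, then $0\le T(z)\le\min(z,v)$.
\end{lemma}

The cost of clipping at $v$ is at most the Gaussian mass left unclipped. Indeed, since $z\varphi(z)=-\varphi'(z)$, integration by parts gives
\begin{align}
\int_0^\infty\min(z,v)^2\varphi(z)\,dz
&\le\int_0^\infty\min(z,v)\,z\varphi(z)\,dz\notag\\
&=\gamma((0,v)).\label{eq:stein}
\end{align}
At most $N-h$ reports lie in $(0,v)$, so \eqref{eq:stein} turns squared error into a count.

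\begin{lemma}\label{lm:count}
Let $J$ be the set of $j\in U$ with $i(j)=i$ and $0\le Z_j<L$. Then
\[
\sum_{j\in J}(\hat\mu_j-\mu_i)^2\le N-h+(L^2+1)\delta m .
\]
\end{lemma}

Finally, we add this bound over both sides of all $k$ means. The $2k$ intervals involved are disjoint, so their counts $N$ total at most $(k+c)m$. Subtracting $2kh\approx km$ leaves about $cm$, to be shared among about $km$ uncorrupted clients. This is the term $c/k$. The rare clients with $|Z_j|\ge L$ are handled by \eqref{eq:move}.

\section{Discussion}

The proof uses nothing about the corrupted reports except their number. The adversary may therefore choose them after seeing all the uncorrupted samples. The algorithm needs only $m$, $L$ and $\delta$.

Our result concerns the min-max error, and we make no claim about the filter-then-cluster algorithm of \cite{MPD}. That algorithm broadcasts a short summary rather than all the reports, which would matter if communication were restricted. We also neither use nor reprove the benchmark lower bound $\frac{1}{\sqrt{8\pi}}\frac{c}{k}$ of \cite[Theorem~1]{MPD}, whose derivation treats $c/\sqrt{2\pi}$ as a whole number of attacked components. Natural further questions are the best coefficient of $c/k$ and an analogue of the counting argument in higher dimensions.

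\appendices
\section{Algorithm Analysis}

\begin{proof}[Proof of Lemma \ref{lm:clip}]
The window $(z-L,z+L)$ contains the full interval $(0,L)$. So its $h$-th largest report $b$ exists and is positive. Its $h$ largest reports then lie in $(0,2L)$, which gives $b\le v$.

The interval $(z-L,z]$ is full by \eqref{eq:full}, and $[z,z+L)$ is full exactly when $b\ge z$. Therefore $T(z)=\min(z,b)$, which lies between $0$ and $\min(z,v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:count}]
Put $w=\min(v,L)$. By Lemma~\ref{lm:clip}, the squared error of $j\in J$ is at most $\int_0^w2t\,\mathbf{1}\{Z_j>t\}\,dt$. Summing, and using $E$ and then \eqref{eq:stein}, we get
\begin{align*}
\frac1m\sum_{j\in J}(\hat\mu_j-\mu_i)^2
&\le\int_0^w2t\,H_i((t,\infty))\,dt\\
&\le\int_0^v2t\,\gamma((t,\infty))\,dt+L^2\delta\\
&=\int_0^\infty\min(z,v)^2\varphi(z)\,dz+L^2\delta\\
&\le\gamma((0,v))+L^2\delta\\
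&\le H_i((0,v))+(L^2+1)\delta .
\end{align*}
Although $v$ depends on the data, these steps are valid because $E$ controls all intervals at once. At least $h$ of the $N$ reports in $(0,2L)$ lie in $[v,2L)$, so $mH_i((0,v))\le N-h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Fix the means and the adversary. Write the average squared error of Algorithm~\ref{alg:clip} as $A+B$, where $A$ collects the terms with $|Z_j|<L$ and $B$ the rest.

\emph{Far clients.} If $|Z_j|\ge L$, then \eqref{eq:move} bounds the error of client $j$ by $2|Z_j|$. Given $U$, each $Z_j$ is standard normal, so
\[
\mathbb{E}[B]\le 8\int_L^\infty z^2\varphi(z)\,dz=8L\varphi(L)+8\Phi(-L).
\]

\emph{Near clients.} By \eqref{eq:move}, we always have $A\le4L^2$. The $2k$ intervals $(\mu_i-2L,\mu_i)$ and $(\mu_i,\mu_i+2L)$ are disjoint, since $D\ge4L$. On $E$, adding Lemma~\ref{lm:count} and its mirror image over all components gives
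\begin{align*}
|U|\,A&\le (k+c)m-2kh+2k(L^2+1)\delta m\\
&\le km\left(\frac ck+2\Phi(-L)+(2L^2+4)\delta\right).
\end{align*}
On $E$ we also have $|U|=m\sum_iH_i(\mathbb{R})\ge(1-\delta)km$. Thus the expression in parentheses bounds $(1-\delta)A$, while $\delta A\le4L^2\delta$. It follows that
\[
\mathbb{E}[A]\le\frac ck+2\Phi(-L)+(6L^2+4)\delta+4L^2\Pr(E^c).
\]

\emph{The event $E$.} The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that, for $n$ i.i.d.\ real variables with distribution function $F$ and empirical distribution function $F_n$, and any $\eta>0$,
\[
\Pr\Big(\sup_x|F_n(x)-F(x)|>\eta\Big)\le2e^{-2n\eta^2}.
\]
Fix $i$, and let $Y_j=\Phi(Z_j)$ if $j\in U$ and $i(j)=i$, and $Y_j=2$ otherwise. These $n$ variables are i.i.d. For an interval $I$, the empirical and true masses of $\Phi(I)$ are $H_i(I)/(k+c)$ and $\gamma(I)/(k+c)$, and they differ by at most $2\sup|F_n-F|$. Taking $\eta=\delta/(2(k+c))$ and a union bound over $i$ yields
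\[
\Pr(E^c)\le2k\,e^{-\frac{m\delta^2}{2(k+c)}}.
\]

Adding the bounds on $\mathbb{E}[A]$ and $\mathbb{E}[B]$ proves the bound on $K(m)$. For the bound on $K_\infty$, let $m\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $L=9\Delta/4$, so that $L\le D/4$ and $L^2>10$. Then $10\Phi(-L)\le10\varphi(L)/L\le L\varphi(L)$. Theorem~\ref{thm:finite} gives, for every value of $c/k$,
\[
K_\infty\le\frac ck+9L\varphi(L)=\frac ck+C_1 .
\]
This settles the first case. In the second case, $c/k\le\varepsilon_{cr}^{7/9}(c/k)^{2/9}$. Moreover,
\begin{align*}
\Phi\left(-\tfrac{3\Delta}{2}\right)
&\ge\int_{2L/3}^{5L/6}\varphi(z)\,dz
\ge\frac L6\,\varphi\left(\tfrac{5L}{6}\right)\\
&=\frac L6\,e^{11L^2/72}\varphi(L)\ge\frac23L\varphi(L),
\end{align*}
because $e^{11L^2/72}>e^{3/2}>4$. Since $\Delta^2>9/4$, we conclude that
\[
C_1\le\tfrac{27}{2}\,\Phi\left(-\tfrac{3\Delta}{2}\right)\le2\Phi\left(-\tfrac{3\Delta}{2}\right)\cdot3\Delta^2 .\qedhere
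\]
\end{proof}

\end{document}
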